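# PerpFed: Which Common Descent Directions Survive Client Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair federated learning (FL), AdaFed updates the global model along a direction that (I) decreases the loss of every participating client, and (II) decreases larger losses faster. Usually the participants are a random sample of the clients. We ask whether any aggregation rule can keep these promises to every sample and still come to rest at a model that is optimal for all the standard fairness objectives at once.

We answer this for continuous memoryless rules of at most linear growth. Such a rule harms no participant and has no drift at these models if and only if it projects each gradient away from the span of the others, with a weight independent of that gradient. Adding (II) forces a dictatorship: only the worst-off participant can gain. To satisfy (I) and (II) together, the update must grow like the $(2m-1)$-th power of the gradients, where $m$ is the sample size, and this exponent is sharp. We also prove that the simplest surviving rule, PerpFed, converges to the exact optimum at a fixed sample size, and we determine the least statistical price of harming no participant.

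## 1 Introduction

In FL, a server trains a model on data that remain with the clients. In each round of FedAvg (McMahan et al., 2017), the server samples a cohort of $m$ out of $K$ clients and averages their updates. When the data are heterogeneous, the average can raise the loss of a client that has just contributed to it.

To prevent this, Hamidi & Yang (2024) proposed AdaFed, whose direction satisfies two conditions. *Condition (I)* asks for descent for all the participants. *Condition (II)* asks for faster descent for those with larger losses. Their algorithm samples a cohort in each round, whereas their convergence analysis treats full participation.

Under sampling, the two conditions say nothing about the absent clients, so a client may gain whenever it is selected and still lose on average. This suggests a minimal test. Suppose that some model gives all the clients the same loss and also minimizes the average loss. Fairness and accuracy then do not compete, and the expected update at this model should be zero. *Which rules satisfying Condition (I), or both conditions, pass such a test?*

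Our contributions are as follows.

- We classify the rules of linear growth that harm no participant and have no drift at *balanced* models, which are optimal for all the standard fairness objectives (Theorem 4.2). Orthogonalization, a computational device in AdaFed, turns out to be necessary in a leave-one-out form.
- We prove that Condition (II) leaves only the rules that serve the worst-off participant alone (Theorem 4.4).
- We prove that every rule satisfying both conditions fails the minimal test unless it grows with exponent $2m-1$ (Theorem 4.5). The failure occurs for strongly convex quadratics, with linearly independent gradients in every cohort, and does not fade as $K\to\infty$.
- We prove convergence guarantees for PerpFed (Theorems 5.2 and 5.3). For rules that ignore the losses, we show that harmlessness inflates the variance in dimension $d$ by a factor of at least $d/(d-m+1)$, which PerpFed attains for isotropic gradients (Theorem 6.1).

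## 2 Related Works

One approach to fairness in FL changes the objective. AFL (Mohri et al., 2019) minimizes the worst loss, while q-FFL (Li et al., 2020) and TERM (Li et al., 2021) minimize sums of convex functions of the losses. A second approach constrains the direction. FedMGDA+ (Hu et al., 2022) uses the common descent direction of MGDA (Désidéri, 2012), and AdaFed adds Condition (II). Quinton & Rey (2024) list desirable properties of aggregators and propose the non-conflicting rule UPGrad. Gwardys et al. (2026) report that its accuracy gain in FL was no longer detected when half of the clients were sampled.

Particular nonlinear aggregators are known to be biased under gradient noise (Liu & Vicente, 2021). Remedies include growing batches, gradient tracking (Fernando et al., 2023) and double sampling (Chen et al., 2023). There the set of objectives is fixed, whereas here the objectives themselves are sampled.

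Among results about all rules, Muandet (2022) proves an Arrow-type theorem for learning across environments. Boudou et al. (2026) prove that only positively affine aggregators preserve the monotonicity of all convex gradients. We impose a different requirement, which leaves a nonlinear family. To our knowledge, this classification has not been considered before.

Three earlier ideas are closest to ours. GradOPS (Zhu et al., 2025) projects a task gradient away from the span of the others whenever it conflicts with one of them. PerpFed applies the same projection unconditionally; what is new is its necessity and its behavior under sampling. Hoeffding (1977) described the symmetric statistics of i.i.d. samples whose mean vanishes under moment constraints, and our Phase 1 is a finite-population counterpart of that idea. Finally, the example showing that $2m-1$ is sharp uses the determinant weights of volume sampling (Dereziński & Warmuth, 2017).

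## 3 Notation and Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$, and fix the dimension $d$ and the cohort size $m\ge2$. Norms are Euclidean for vectors and spectral for matrices. Client $k$ has a positive $C^1$ loss $f_k$ on $\mathbb R^d$. At a model $\theta$, it sends the *report* $z_k=(\ell_k,g_k)=(f_k(\theta),\nabla f_k(\theta))$.

For a set $T$ of clients, $z_T$ is the list of their reports, and $P_T$ is the orthogonal projector onto $\operatorname{span}\{g_k:k\in T\}^\perp$. Within a cohort, the subscript $-i$ refers to all members except $i$.

### 3.2 Preliminaries and Definitions

A list of reports is *generic* if any $\min(m,d)$ of its gradients are linearly independent. For $m\le d$, this is the standing assumption of AdaFed.

A *rule* is a continuous, permutation-invariant map $D$ from generic $m$-tuples of reports to $\mathbb R^d$. In particular, a rule has no memory and does not depend on $K$. The server draws independent uniform $m$-subsets $S_t\subset[K]$ and sets

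$$\theta_{t+1}=\theta_t-\eta_tD(z_{S_t}),$$

with deterministic step sizes $\eta_t>0$. The *rate* of participant $i$ is $r_i=g_i\cdot D$.

**Definition 3.1.** A rule

- is *harmless* if $r_i\ge0$ always, and satisfies *Condition (I)* if $r_i>0$ always;
- satisfies *Condition (II)* if $\ell_i>\ell_j$ implies $r_i\ge r_j$;
- has *linear growth* if $\|D\|\le C(1+\max_i\|g_i\|)$, where $C$ may depend on the losses.

By continuity, Condition (II) gives $r_i=r_j$ when $\ell_i=\ell_j$.

AdaFed outputs $a/\|a\|^2$, where $a$ is the vector in the span of the gradients with $g_i\cdot a=\ell_i^\gamma$ for all $i$. It satisfies both conditions, and its norm is at most $\min_i\|g_i\|/\ell_i^\gamma$.

**Definition 3.2.** A *population* is a generic list of $K>m$ reports. Its *drift* is

$$\bar D=\binom Km^{-1}\sum_{|S|=m}D(z_S).$$

A population is *balanced* if, for each loss value, the gradients of the clients with that loss sum to zero. It is *ideal* if, in addition, all the losses are equal. A rule is *consistent* if $\bar D=0$ on every balanced population.

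Every population is realized at $\theta=0$ by the quadratics

$$f_k(\theta)=\ell_k+g_k\cdot\theta+\tfrac\mu2\|\theta\|^2,\tag{1}$$

which are positive for large $\mu$. The next two lemmas explain why consistency is needed.

**Lemma 3.3.** Let the $f_k$ be convex and balanced at $\theta^*$. Then $\theta^*$ minimizes $\sum_k\phi(f_k)$ for every differentiable, convex, nondecreasing $\phi$. It also minimizes the sum of the $j$ largest losses, for every $j$. Thus it is optimal for FedAvg, q-FFL, TERM and AFL simultaneously.

*Proof.* The first objective is convex, and its gradient $\sum_k\phi'(\ell_k)g_k$ vanishes.

For the second, write the sum of the $j$ largest losses at $\theta^*$ as $\sum_k\lambda_k\ell_k$, with $\lambda_k\in[0,1]$, $\sum_k\lambda_k=j$, and equal weights for equal losses. Then $\sum_k\lambda_kg_k=0$, so $\theta^*$ minimizes $\sum_k\lambda_kf_k$. This function is everywhere at most the sum of the $j$ largest losses. ∎

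**Lemma 3.4.** Suppose that the reports at $\theta^*$ form a population with $\bar D\ne0$. Then there is $\varepsilon>0$ such that, for all bounded step sizes with $\sum_t\eta_t=\infty$, almost surely $\|\theta_t-\theta^*\|>\varepsilon$ infinitely often. This holds however non-generic cohorts are handled.

*Proof.* By continuity, there are a unit vector $u$ and a closed $\varepsilon$-ball $B$ around $\theta^*$ on which the reports are generic, $\|D\|\le C$, and $u\cdot\bar D\ge\beta>0$. Fix a round $s$, and put

$$a_\tau=\sum_{t=s}^{\tau-1}\eta_t,\qquad M_\tau=\sum_{t=s}^{\tau-1}\eta_t\mathbf 1\{\theta_t\in B\}\,u\cdot\big(D(z_{S_t})-\bar D(\theta_t)\big).$$

Then $M_\tau$ is a martingale with $\mathbb EM_\tau^2=O(a_\tau)$. If the iterates stay in $B$ from round $s$ on, then $\beta a_\tau+M_\tau\le u\cdot(\theta_s-\theta_\tau)\le2\varepsilon$ for every $\tau$. By Chebyshev's inequality, this has probability $O(1/a_\tau)\to0$. A union over $s$ finishes the proof. ∎

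## 4 Motivation and Methodology

### 4.1 Motivation

Take $m=d=2$ and three clients with a common loss $\ell$ and gradients

$$g_1=(2,-1),\qquad g_2=(-1,2),\qquad g_3=(-1,-1).$$

This population is ideal. The table compares two updates.

| Cohort | $\ell^\gamma\times$ AdaFed | $\sum_iP_{-i}g_i$ |
|---|---|---|
| $\{1,2\}$ | $(0.5,\ 0.5)$ | $(1.8,\ 1.8)$ |
| $\{1,3\}$ | $(0,\ -1)$ | $(0.9,\ -2.7)$ |
| $\{2,3\}$ | $(-1,\ 0)$ | $(-2.7,\ 0.9)$ |
| Sum | $(-0.5,\ -0.5)$ | $(0,\ 0)$ |

Both updates help both members of every cohort. Yet AdaFed has a drift, which favors client 3 and hurts clients 1 and 2. By Lemma 3.4, it converges to the ideal model with probability zero, for every $\gamma$. The last column has no drift. We now show that it exhibits the only possible mechanism.

### 4.2 Methodology

We first turn consistency into a functional equation, and then solve the equation. Our constructions use the following observation.

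**(G)** Divide a list of vectors into groups of more than $m$ members, and impose on each group one linear relation with nonzero scalar coefficients. Then any $m$ of the vectors can take arbitrary values. Hence the generic lists are open and dense in the linear space of solutions.

#### 4.2.1 *Phase* 1, splitting and merging clients

Fix losses $\ell_1,\dots,\ell_m$, and write $D(u_1,\dots,u_m)$ for the rule as a function of the gradients. Extend this notation multilinearly to formal combinations of symbols $[u]$. For example, $D([x]-2[y],[v])$ means $D(x,v)-2D(y,v)$. We call $[x]+[y]-[x+y]$ a *splitting*.

**Lemma 4.1.** Suppose that all $3^m$ tuples with $u_i\in\{x_i,y_i,x_i+y_i\}$ are generic. If $D$ is consistent, then

$$\Gamma:=D\big([x_1]+[y_1]-[x_1+y_1],\ \dots,\ [x_m]+[y_m]-[x_m+y_m]\big)=0.\tag{2}$$

More precisely, if $\Gamma\ne0$, there are $\beta>0$ and arbitrarily large balanced populations with $\|\bar D\|\ge\beta$. Their gradients are uniformly bounded, and their losses lie in $\{\ell_1,\dots,\ell_m\}$.

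*Proof.* Assume $\Gamma\ne0$ and fix $n$. For each $i\in[m]$ and $s\in[n]$, create the following labeled clients, all with loss $\ell_i$:

- two *split* clients, with gradients $x_{is}$ and $y_{is}$ close to $x_i$ and $y_i$;
- one *merged* client, with gradient $x_{is}+y_{is}$;
- $m$ *ballast* clients, with gradients close to $-(x_i+y_i)/m$ and summing to $-(x_{is}+y_{is})$.

For $I\subset[m]$, let $\mathcal P_I$ consist of all ballast clients, the merged clients with $i\in I$, and the split clients with $i\notin I$. By (G), arbitrarily small perturbations make all $2^m$ lists generic. Each list is then a balanced population. Consider

$$\Psi=\sum_{I\subset[m]}(-1)^{|I|}\sum_{S\subset\mathcal P_I,\ |S|=m}D(z_S).$$

If $S$ contains no split or merged client with first index $i$, then $S\subset\mathcal P_I$ if and only if $S\subset\mathcal P_{I\triangle\{i\}}$. Its contributions therefore cancel. Every other $S$ contains exactly one split or merged client for each $i$, and lies in exactly one $\mathcal P_I$.

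Consequently, $\Psi$ is the sum, over $(s_1,\dots,s_m)\in[n]^m$, of the expression in (2) evaluated at $(x_{is_i},y_{is_i})_{i\in[m]}$. By continuity, $\|\Psi\|\ge n^m\|\Gamma\|/2$ if the perturbations are small. Each $\mathcal P_I$ has at most $nm(m+2)$ clients, so one of them satisfies

$$\|\bar D\|\ge\frac{\|\Gamma\|}{2^{m+1}(m(m+2))^m}.$$

This bound does not depend on $n$. ∎

By multilinearity, (2) remains true when each argument is a linear combination of splittings, provided all the tuples involved are generic. We use two such combinations, for integers $N\ge1$:

$$[g]-\tfrac1N[Ng]=\tfrac1N\sum_{j=1}^{N-1}\big([g]+[jg]-[(j+1)g]\big),\tag{3}$$

$$[g]+[-g]=\big([2g]+[-g]-[g]\big)+\big([g]+[g]-[2g]\big).\tag{4}$$

They involve only nonzero multiples of $g$, and so preserve genericity.

#### 4.2.2 *Phase* 2, finding all the rules

**Theorem 4.2.** A rule is harmless, consistent and of linear growth if and only if

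$$D(z_1,\dots,z_m)=\sum_{i=1}^mH(\ell_i;z_{-i})\,g_i,\tag{5}$$

where the $d\times d$ matrices $H=H(\ell;z_T)$ do not depend on the order of $z_T$, are bounded for fixed losses, and satisfy

$$H=P_THP_T,\qquad u\cdot Hu\ge0\quad\text{for all }u.\tag{6}$$

If, moreover, $D$ always lies in the span of the reported gradients, then

$$D=\sum_{i=1}^ma(\ell_i;z_{-i})\,P_{-i}\,g_i\qquad\text{with scalars }a\ge0.$$

*Proof.* **Sufficiency.** Linear growth is immediate, and (6) gives

$$r_i=g_i\cdot H(\ell_i;z_{-i})g_i\ge0.\tag{7}$$

Since $H(\ell;z_T)g_k=0$ for $k\in T$, we have

$$\binom Km\bar D=\sum_{|T|=m-1}\ \sum_{k\notin T}H(\ell_k;z_T)g_k=\sum_{|T|=m-1}\ \sum_\ell H(\ell;z_T)\sum_{k:\,\ell_k=\ell}g_k.\tag{8}$$

This vanishes on balanced populations.

**Necessity.** Fix the losses and a generic tuple $(g_1,\dots,g_m)$. Let $C$ be the growth constant.

*Step 1: $D$ is a sum of $m$ limits.* Put

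$$A_i^N=\tfrac1ND(g_1,\dots,Ng_i,\dots,g_m).$$

Apply (2) with the arguments $[g_i]-N_i^{-1}[N_ig_i]$, as (3) permits. In the expansion, the term that rescales a nonempty set $J$ of arguments has norm $O(\max_{i\in J}N_i/\prod_{i\in J}N_i)$. Therefore

$$D(g_1,\dots,g_m)=\sum_iA_i^{N_i}+O(1/\min_iN_i).$$

Varying one $N_i$ while the others are large and fixed shows that $(A_i^N)_N$ is a Cauchy sequence. Its limit $A_i$ satisfies $\|A_i\|\le C\|g_i\|$, and $D=\sum_iA_i$.

*Step 2: $A_i$ is linear in $g_i$.* Fix the other gradients, and write $A(u)$ for the value of $A_i$ at $g_i=u$. The domain $\Omega$ of $A$ is the complement of finitely many proper subspaces.

Let $x,y,x+y\in\Omega$. Apply (2) with $N^{-1}([Nx]+[Ny]-[N(x+y)])$ in position $i$, and $[g_j]-N^{-1}[Ng_j]$ in each other position. Every term that rescales some $g_j$ with $j\ne i$ is $O(1/N)$. Letting $N\to\infty$ gives $A(x)+A(y)=A(x+y)$.

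For any $u\in\mathbb R^d$, define $\tilde A(u)=A(u+v)-A(v)$, where $v,u+v\in\Omega$. This does not depend on $v$. Indeed, for another choice $v'$ and almost every $s$,

$$A(u+v)+A(v')+A(s)=A(u+v+v'+s)=A(u+v')+A(v)+A(s).$$

The map $\tilde A$ extends $A$. It is additive, by telescoping through $v$, $u'+v$ and $u+u'+v$ for almost any $v$. Letting $v\to0$ gives $\|\tilde A(u)\|\le C\|u\|$. Hence $\tilde A$ is linear, with norm at most $C$.

Since $D$ is permutation-invariant, the matrix $H$ of $\tilde A$ depends only on $\ell_i$ and the unordered list $z_{-i}$. This proves (5).

*Step 3: harmlessness forces the projections.* Passing to the limit in $g_j\cdot A_i^N\ge0$ gives

$$u\cdot Hu\ge0,\qquad g_j\cdot Hu\ge0\quad(j\ne i).$$

These hold for $u\in\Omega$, and by density for all $u$. Replacing $u$ by $-u$ gives $g_j\cdot Hu=0$, that is, $H=P_{-i}H$.

Now take $u$ in the range of $P_{-i}$ and $v$ in its kernel. For all real $t$,

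$$0\le(u+tv)\cdot H(u+tv)=u\cdot Hu+t\,u\cdot Hv.$$

Thus $u\cdot Hv=0$. Taking $u=Hv$ gives $Hv=0$, which proves (6).

Finally, suppose that $D$ lies in the span of the gradients. If $m>d$, then $P_{-i}=0$ and there is nothing to prove. Otherwise, every nonzero $u$ in the range of $P_{-i}$ belongs to $\Omega$. The vector $Hu$ lies both in that range and in $\operatorname{span}(u,g_{-i})$, so it is a multiple of $u$. Hence $H$ is a scalar multiple of $P_{-i}$, and the scalar is nonnegative by (6). ∎

**Corollary 4.3.** Let $D$ be harmless, consistent and of linear growth.

(a) If $m>d$, then $D=0$.

(b) If $D$ stays bounded whenever one gradient is multiplied by $N\to\infty$, then $D=0$.

(c) For fixed losses, $D\to0$ as the gradients approach a common vector.

*Proof.* In (a), every $P_{-i}$ is zero. In (b), every $A_i$ is zero. For (c), note that $\|D\|\le C\sum_i\|P_{-i}g_i\|$, and $\|P_{-i}g_i\|\le\|g_i-g_j\|$ for $j\ne i$. ∎

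By (b), AdaFed is inconsistent for every $\gamma$ and every $2\le m\le d$. So is MGDA, with raw or normalized gradients. By (c), so is any harmless rule of linear growth that returns the average in the absence of conflicts, such as UPGrad.

### 4.3 Adding *Condition (II)*

**Theorem 4.4.** Let $D$ be harmless, consistent and of linear growth, and let it satisfy Condition (II).

(a) We have $r_j=0$ unless $\ell_j$ is strictly larger than every other loss in the cohort.

(b) Suppose also that, for some positive function $w$, the drift vanishes whenever $\sum_kw(\ell_k)g_k=0$. Then all the rates are zero.

The hypothesis of (b) says that the rule rests at the stationary points of the objective $\sum_k\phi(f_k)$, where $\phi'=w$.

*Proof.* (a) Let $\ell_i\ge\ell_j$ with $i\ne j$, and multiply $g_j$ by $N$. By (7), the rate of $j$ becomes $N^2r_j$, while the rate of $i$ remains at most $C\|g_i\|^2$. Condition (II) forces $r_j=0$.

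(b) By (a) and density, $u\cdot H(\ell;z_T)u=0$ for all $u$ whenever $\ell\le\max_{k\in T}\ell_k$.

Suppose $r_1>0$ in some cohort, so that $\ell_1$ is its unique largest loss. Choose $0<\ell_0<\min_i\ell_i$, and put $c=w(\ell_1)/w(\ell_0)$. Add $m$ clients of loss $\ell_0$ whose gradients sum to $-cg_1$. For each $j\ge2$, add $m$ clients of loss $\ell_j$ whose gradients sum to $-g_j$. By (G), a small perturbation makes the list generic while preserving these relations and $r_1>0$.

Then $\sum_kw(\ell_k)g_k=0$. However, (8) gives

$$\binom Km\,g_1\cdot\bar D=\sum_Tg_1\cdot\big(H(\ell_1;z_T)-cH(\ell_0;z_T)\big)g_1\ge r_1>0,$$

a contradiction. ∎

Nonzero rules as in (a) exist for $m\le d$. An example is $H(\ell;z_T)=(\ell-\max_{k\in T}\ell_k)_+P_T$.

We next drop linear growth, and test the rule on ideal populations only.

**Theorem 4.5.** Let $m\le d$, let $D$ satisfy Conditions (I) and (II), and set all the losses equal to some $\ell$. Suppose that, for every generic tuple,

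$$\|D(tg_1,\dots,tg_m)\|=o(t^{2m-1})\qquad\text{as }t\to\infty.$$

Then there are $\beta>0$ and arbitrarily large ideal populations, with uniformly bounded gradients, for which $\|\bar D\|\ge\beta$. On the corresponding quadratics (1), with step sizes as in Lemma 3.4, the iterates converge to the ideal model with probability zero.

Conversely, there is a consistent rule that satisfies both conditions and is homogeneous of degree $2m-1$ in the gradients.

*Proof.* By Lemmas 4.1 and 3.4, it suffices to show that (2) fails somewhere for these losses. Suppose that it always holds. All participants have the same rate $r(g_1,\dots,g_m)>0$. Put

$$Q(g_1,\dots,g_m)=\sum_{\epsilon\in\{\pm1\}^m}r(\epsilon_1g_1,\dots,\epsilon_mg_m)>0.$$

Fix $j$. Let $E(u)$ be the value of $D$ with $[u]$ in position $j$ and $[g_i]+[-g_i]$ in every other position. By (2)–(4), we have $E(-u)=-E(u)$ and $E(2u)=2E(u)$.

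Evaluating each rate in $Q$ at participant $j$ gives

$$Q=g_j\cdot E(g_j)-g_j\cdot E(-g_j)=2g_j\cdot E(g_j).$$

Hence doubling any one gradient multiplies $Q$ by four. For $t=2^n$, it follows that $Q(tg_1,\dots,tg_m)=t^{2m}Q(g_1,\dots,g_m)$. The growth assumption makes the left side $o(t^{2m})$, a contradiction.

For the converse, let $\Delta_T$ be the Gram determinant of the gradients in $T$, and take $H(\ell;z_T)=\ell^\gamma\Delta_TP_T$ in (5), with $\gamma>0$. Identity (8) does not use the boundedness of $H$, so the rule is consistent. Its rates on a cohort $S$ are $\ell_i^\gamma\Delta_S>0$, and its degree is $2m-1$. This is the AdaFed direction with volume-sampling weights. ∎

## 5 The PerpFed algorithm

We now give up Condition (II) and express fairness through the objective

$$F(\theta)=\frac1K\sum_{k=1}^K\phi(f_k(\theta)),$$

where $w=\phi'$ is positive and continuous. The choice $w\equiv1$ gives the FedAvg objective, and $w(\ell)=\ell^q$ gives that of q-FFL.

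> **Algorithm 1: PerpFed.** For $t=0,1,\dots$
> 1. Sample a uniform $m$-subset $S_t$ and collect its reports at $\theta_t$.
> 2. Compute $D_t=\frac1m\sum_{i\in S_t}w(\ell_i)P_{-i}\,g_i$.
> 3. Set $\theta_{t+1}=\theta_t-\eta_tD_t$.

The update is defined for non-generic cohorts too, and its rates are

$$r_i=w(\ell_i)\|P_{-i}g_i\|^2/m.\tag{9}$$

If the Gram matrix $M$ of the cohort is invertible, these rates are positive and $P_{-i}g_i=\sum_j(M^{-1})_{ij}g_j/(M^{-1})_{ii}$. A round then costs $O(dm^2)$ operations, as in AdaFed.

At a model $\theta$, define

$$x_k=w(\ell_k)g_k,\qquad\Sigma=\frac1K\sum_kx_kx_k^\top,\qquad\Pi=\binom K{m-1}^{-1}\sum_{|T|=m-1}P_T.$$

**Theorem 5.1.** At every model,

$$\mathbb ED_t=\frac K{K-m+1}\,\Pi\,\nabla F,\qquad\mathbb E\|D_t\|^2\le\operatorname{tr}\Sigma.$$

If $K\ge2m$, then also $\mathbb E\|D_t\|^2\le\operatorname{tr}\Sigma/m+4\|\Sigma\|$.

*Proof.* The identity is (8) with $H=w(\ell)P_T/m$; that computation does not need genericity. The first inequality follows from Jensen's inequality.

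For the last claim, expand $\|D_t\|^2$. The diagonal terms contribute at most $\operatorname{tr}\Sigma/m$ in expectation. For the cross terms, choose a uniform ordered pair $i\ne j$ in $S_t$, and condition on $T=S_t\setminus\{i,j\}$. Put $y_k=P_Tx_k$ and $u_k=y_k/\|y_k\|$, with $u_k=0$ if $y_k=0$. Then $P_{-i}x_i=y_i-(y_i\cdot u_j)u_j$, and so

$$P_{-i}x_i\cdot P_{-j}x_j=(y_i\cdot y_j)\big((u_i\cdot u_j)^2-1\big).$$

The right side vanishes when $i=j$ or when either index lies in $T$. We may therefore sum it over all of $[K]^2$.

The matrices $Y=(y_i\cdot y_j)$ and $W=((u_i\cdot u_j)^2)$ are positive semidefinite. The sum equals

$$\operatorname{tr}(YW)-\Big\|\sum_ky_k\Big\|^2\le\|Y\|\operatorname{tr}W\le K^2\|\Sigma\|.$$

There are $(K-m+2)(K-m+1)\ge K^2/4$ ordered pairs outside $T$. Thus the expected cross term is at most $4\|\Sigma\|$. ∎

### 5.1 Convergence results

A function is $L$-smooth if its gradient is $L$-Lipschitz. We treat the non-convex and strongly convex cases in turn.

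**Theorem 5.2 (non-convex).** Let $K\ge2m$, and let $F$ be $L$-smooth with $F(\theta_0)-\inf F\le F_0$. Suppose that $\Pi\succeq\kappa I\succ0$ and $\operatorname{tr}\Sigma/m+4\|\Sigma\|\le\sigma^2$ everywhere. Then, with $\eta_t=\sqrt{2F_0/(L\sigma^2\tau)}$,

$$\frac1\tau\sum_{t<\tau}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac\sigma\kappa\sqrt{\frac{2LF_0}\tau}.$$

**Theorem 5.3 (strongly convex).** Let each $\phi\circ f_k$ be nonnegative and $L$-smooth, and let $F$ be strongly convex with minimizer $\theta^*$. Suppose that the $K$ gradients have rank at least $m$ everywhere, and that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then $\theta_t\to\theta^*$ almost surely.

If the reports at $\theta^*$ are generic, then almost surely all but finitely many rounds strictly decrease the loss of every participant.

The proofs and a discussion of the assumptions are in Appendix A.

## 6 PerpFed features and a comparative analysis with FedAvg

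### 6.1 PerpFed features

PerpFed reaches the optimum of the chosen objective with a fixed cohort size and no stored gradients. Its weakness is that it takes short steps when the participants nearly agree. By Corollary 4.3(c), every harmless consistent rule of linear growth shares this weakness.

### 6.2 Comparison with FedAvg

To measure the price of harmlessness, consider an infinite population in which the gradient of a random client at $\theta$ is $g+\theta$. Assume that $g$ has a density, is symmetric under $g\mapsto-g$, and has finite covariance $\Lambda$. Cohorts are i.i.d., and the optimum is $\theta=0$.

For a rule that ignores the losses, let $R$ be the Jacobian at $0$ of $\theta\mapsto\mathbb ED(g_1+\theta,\dots,g_m+\theta)$. When $R$ is invertible, put

$$V=R^{-1}\,\mathbb E[DD^\top]\,R^{-\top},$$

with the expectation taken at $\theta=0$. This is the usual measure of asymptotic error for averaged stochastic approximation (Polyak & Juditsky, 1992). FedAvg has $V=\Lambda/m$, so that $\operatorname{tr}(\Lambda^{-1}V)=d/m$.

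**Theorem 6.1.** Let $m\le d$, and let $D$ be a harmless consistent rule of linear growth that ignores the losses. Then $R$ exists. If it is invertible, then

$$\operatorname{tr}(\Lambda^{-1}V)\ge\frac dm\cdot\frac d{d-m+1}.$$

PerpFed with $w\equiv1$ attains equality when the law of $g$ is rotation-invariant.

*Proof.* By (5) and independence, the expected update is $m\,\mathbb E[H(g_2+\theta,\dots,g_m+\theta)]\,\theta$. The matrix factor is continuous in $\theta$, because $H$ is bounded and measurable, and translation of a density is continuous in $L^1$. Hence $R=m\,\mathbb EH$.

Let $u_i=\Lambda^{-1/2}g_i$, let $Q_i$ project onto $\operatorname{span}(u_{-i})^\perp$, and put $X=\sum_iQ_iu_i$. Changing the sign of $g_i$ negates $Q_iu_i$ and $H(g_{-i})g_i$, but preserves $Q_ju_j$ for $j\ne i$. So the cross terms in $\mathbb E\|X\|^2$ and $\mathbb E[DX^\top]$ vanish.

Moreover, $H(g_{-i})\Lambda^{1/2}Q_i=H(g_{-i})\Lambda^{1/2}$ by (6). Consequently,

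$$\mathbb E\|X\|^2=m(d-m+1),\qquad\mathbb E[DX^\top]=R\Lambda^{1/2}.$$

For $Z=\Lambda^{-1/2}R^{-1}D$, the Cauchy–Schwarz inequality gives

$$d^2=(\mathbb E\,Z\cdot X)^2\le\operatorname{tr}(\Lambda^{-1}V)\,m(d-m+1).$$

For PerpFed under rotation invariance, $\Lambda$ and $R$ are multiples of the identity. Then $Z$ is a constant multiple of $X$, and equality holds. ∎

## 7 An example with large cohorts

The general bound in Lemma 4.1 is small for large $m$. The next example shows that the effect of Condition (II) is nevertheless substantial.

**Proposition 7.1.** Let $n\ge10m$ and $d\ge2n+1$. There are an ideal population of $2n$ clients and a unit vector $e_0$ with the following property. With probability at least $1-e^{-m/18}$ over the cohort, every vector $D$ in the span of its gradients with equal nonnegative rates satisfies $e_0\cdot D\ge\|D\|/16$.

*Proof.* Let $e_0,\dots,e_{2n}$ be orthonormal, and divide the clients into two groups of size $n$. Let $\xi_k$ be $e_k$ minus the average of the $e_j$ over the group of $k$. With $\delta=m^{-1/2}$, set $g_k=\delta e_0+\xi_k$ in the first group and $g_k=-\delta e_0+2\xi_k$ in the second. Give all clients the same loss. The gradients sum to zero, and any $m$ of them are independent.

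Let the cohort have $a$ members in the first group and $b$ in the second. Let $r$ be the common rate, and put $h=e_0\cdot D$. The rates determine $D$, so by symmetry its coefficients are constant on each group, say $c_1$ and $c_2$. The rate equations give

$$ac_1=p(r-\delta h),\qquad bc_2=q(r+\delta h),\qquad\text{where } p=\frac a{1-a/n},\quad q=\frac b{4(1-b/n)}.$$

Since $h=\delta(ac_1-bc_2)$ and $\|D\|^2=r(ac_1+bc_2)$, we obtain

$$h=\frac{\delta(p-q)r}{1+\delta^2(p+q)},\qquad\|D\|^2\le(p+q)r^2.$$

If $a\ge m/3$, then $p-q\ge4m/27$ and $p+q\le10m/9$. Hence $h\ge\frac4{57}\sqrt{0.9}\,\|D\|\ge\|D\|/16$.

Finally, the bound $\mathbb P(a\le m/2-sm)\le e^{-2ms^2}$ for sampling without replacement (Hoeffding, 1963) gives $\mathbb P(a<m/3)\le e^{-m/18}$. ∎

Thus, at this ideal model, almost every cohort pushes the same way by a fixed fraction of its step length.

## 8 Conclusion

We determined which common descent rules remain consistent under client sampling. Among memoryless rules of linear growth, harming no participant forces leave-one-out orthogonalization. Ordering the rates by the losses then leaves at most one participant with any gain. Fairness can instead be placed in the objective, which PerpFed minimizes while satisfying Condition (I). Our results concern exact gradients and do not cover servers that retain information between rounds. We have not evaluated PerpFed experimentally.

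## A Convergence of PerpFed

Let $\mathbb E_t$ denote expectation given the first $t$ rounds. In both cases below, $F$ is $L$-smooth. Since $\Pi\succeq0$ and $K/(K-m+1)\ge1$, Theorem 5.1 gives

$$\mathbb E_tF(\theta_{t+1})\le F(\theta_t)-\eta_t\nabla F(\theta_t)\cdot\Pi(\theta_t)\nabla F(\theta_t)+\frac{L\eta_t^2}2\mathbb E_t\|D_t\|^2.\tag{10}$$

### A.1 Case 1: non-convex objectives

*Proof of Theorem 5.2.* Write $\eta$ for the constant step size. Taking expectations in (10) and summing gives

$$\kappa\eta\sum_{t<\tau}\mathbb E\|\nabla F(\theta_t)\|^2\le F_0+\tfrac12L\eta^2\sigma^2\tau=2F_0.$$

Dividing by $\kappa\eta\tau$ proves the claim. ∎

### A.2 Case 2: strongly convex objectives

We use the theorem of Robbins & Siegmund (1971). Let nonnegative adapted sequences satisfy $\mathbb E_tX_{t+1}\le(1+a_t)X_t-Y_t$, where $a_t\ge0$ and $\sum_ta_t<\infty$. Then, almost surely, $X_t$ has a finite limit and $\sum_tY_t<\infty$.

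*Proof of Theorem 5.3.* A nonnegative $L$-smooth function $h$ satisfies $\|\nabla h\|^2\le2Lh$. Hence $\operatorname{tr}\Sigma\le2LF$, and (10) has the required form with $a_t=L^2\eta_t^2$. Almost surely, therefore, $F(\theta_t)$ converges and

$$\sum_t\eta_t\nabla F(\theta_t)\cdot\Pi(\theta_t)\nabla F(\theta_t)<\infty.$$

By strong convexity, the iterates are bounded.

At any model, choose a set $S$ of $m$ clients with independent gradients. The spans of its $(m-1)$-subsets intersect in $\{0\}$. Thus $\sum_{i\in S}P_{S\setminus\{i\}}$ is positive definite, and it is continuous near that model. Since this sum is bounded above by $\binom K{m-1}\Pi$, the matrix $\Pi$ is uniformly positive definite on compact sets.

It follows that $\liminf_t\|\nabla F(\theta_t)\|=0$. By strong convexity, the limit of $F(\theta_t)$ is $F(\theta^*)$, and so $\theta_t\to\theta^*$.

Now suppose that the reports at $\theta^*$ are generic. Near $\theta^*$, the updates are bounded and the rates (9) are at least some $c>0$. The gradients are uniformly continuous there, and $\eta_t\to0$. Hence, for all large $t$ and all $i\in S_t$,

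$$f_i(\theta_{t+1})\le f_i(\theta_t)-c\eta_t+o(\eta_t)<f_i(\theta_t).\qquad∎$$

### A.3 Discussing the assumptions

**The rank assumption.** For $m\le d$, it holds for the quadratics (1) of every balanced population. The differences between their gradients do not depend on $\theta$. Since $\sum_kg_k=0$, these differences span the same space as the $g_k$, which has dimension at least $m$. Thus PerpFed with $w\equiv1$ converges to the ideal model on all the instances of Theorem 4.5.

**The constants $\kappa$ and $\sigma$.** Suppose that the Gram matrix of any $m-1$ of the $x_k$ has all its eigenvalues at least $\alpha>0$. Then $I-P_T\preceq\alpha^{-1}\sum_{k\in T}x_kx_k^\top$, and averaging over $T$ gives $\Pi\succeq I-(m-1)\Sigma/\alpha$.

If the gradients are spread over enough directions that $\|\Sigma\|\le\alpha/(2m)$, then $\Pi\succeq I/2$. Since $\alpha\le\operatorname{tr}\Sigma$, we also get $\operatorname{tr}\Sigma/m+4\|\Sigma\|\le3\operatorname{tr}\Sigma/m$. In this regime, Theorem 5.2 gives the $O(1/\sqrt{m\tau})$ rate of minibatch SGD.
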